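# The Worst-Case Cost of Keeping Zeros and Signs in Succinct Matrix Approximation Is Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entrywise sampling sparsifies a matrix without filling in a zero or changing a sign. This work determines how much these two rules can cost in $L_2$ norm, compared with the best unrestricted approximation of the same matrix. For each fixed $\epsilon\in(0,1)$ and all large $n$, we construct an $n\times n$ matrix of norm 1 that is within $\epsilon$ of a $\{0,\pm c\}$ matrix with $O_\epsilon(n)$ non-zero entries. Yet every real matrix that obeys even one of the rules needs $\Omega_\epsilon(n^2)$ non-zero entries to bring the error below $1-\epsilon$. For approximation by $\{0,\pm c\}$ matrices with a prescribed $c$, the rules can raise the error from $\epsilon$ to order $\epsilon^2/c$, and never above $\epsilon+\epsilon^2/c$. For $n\times n$ matrices with entries bounded by $c$, the worst ratio of these two errors lies between the orders $n^{1/9}$ and $n^{1/6}$.

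**Keywords:** Sampling, Matrix Approximation, Quantization, Sign Pattern, $L_2$ Norm.

## 1 Introduction

Multiplying a vector by a matrix takes time proportional to the number of non-zero entries of the matrix. If these entries share one absolute value, additions can also replace almost all the multiplications. A large data matrix is therefore often replaced by a sparse or quantized one that is close to it in $L_2$ norm.

Achlioptas and McSherry (2001) [1] analyzed random sampling and random quantizing of the entries. Other sampling schemes were given by Arora, Hazan and Kale (2006) [4] and by Drineas and Zouzias (2011) [11]. Achlioptas, Karnin and Liberty (2013) [2] found a nearly optimal sampling distribution for a class of data matrices, and Braverman et al. (2021) [8] extended its sparsity bound to all matrices. Bhattacharjee et al. (2023) [7] studied sampling patterns that are fixed before the matrix is seen.

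Liu, Yan, Shi and Chen (2008) [16] raised two objections to the quantizer of [1]: it may turn a zero into a non-zero, and it may reverse a sign. They proposed a sampling method with values in $\{0,\pm c\}$ that does neither. The sampling schemes listed above obey the same two rules.

It is natural to ask what is given up in return. Nothing is lost in Frobenius norm, since deleting an offending entry can only reduce the error. For graph Laplacians, the linear-size sparsifiers of Batson, Spielman and Srivastava (2012) [6] obey both rules. For general matrices in $L_2$ norm, the closest results that we know leave the question open. Firstly, the lower bound in [8] applies to all approximating matrices, so it does not distinguish those that obey the rules. Secondly, Amsel et al. (2024) [3] point out that, outside the Frobenius norm, copying the entries on a given pattern need not be the best approximation with that pattern. This concerns the choice of values on a fixed support. Thirdly, Krauthgamer and Sapir (2022) [14] separate sparsification in different Schatten norms, whereas here the norm stays the same.

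The objective of this paper is to determine the cost of the two rules. There are simple ways to make an arbitrary approximation obey them, at the price of squaring either the number of entries or the error. We prove that neither square can be avoided.

## 2 Method and Analysis

We write $\|X\|_2$ for the largest singular value of $X$, $\|X\|_*$ for the sum of its singular values, and $|X|_1=\sum|x_{ij}|$. Let $\langle P,X\rangle=\sum p_{ij}x_{ij}$, so that $\langle P,X\rangle\le\|P\|_*\|X\|_2$. The all-ones matrix is $J$. We often use the fact that $\|X\|_2$ is at most the largest absolute row or column sum of $X$.

### 2.1 Sampling Method and Bounds for Its Cost

For a matrix $D$ and $c\ge\max|d_{ij}|$, the method of [16] draws independently

$$\tilde d_{ij}=\begin{cases}c\cdot\operatorname{sgn}(d_{ij})&\text{with probability }|d_{ij}|/c,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

A matrix $X$ *keeps the zeros* of $D$ if $x_{ij}=0$ whenever $d_{ij}=0$. It *keeps the signs* if $x_{ij}d_{ij}\ge0$ for all $i,j$. It is *faithful* if it does both, and *ternary* if its entries lie in $\{0,\pm c\}$. When $c>\max|d_{ij}|$, the possible outputs of (1) are exactly the faithful ternary matrices.

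Suppose that $Z$ has $N$ non-zero entries and $\|D-Z\|_2\le\epsilon$. Let $X$ agree with $D$ on the submatrix formed by the non-zero rows and columns of $Z$, and vanish elsewhere. Then $X$ is faithful and has at most $N^2$ non-zero entries. Also $\|X-Z\|_2\le\epsilon$, so $\|D-X\|_2\le2\epsilon$. Our main result shows that the order $N^2$ is necessary, even if the allowed error is almost that of the zero matrix.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $K$ with the following property. For every $n\ge K$ there are $D\in\mathbb R^{n\times n}$ with $\|D\|_2=1$ and $c>\max|d_{ij}|$ such that:*

*(a) some ternary $Z$ with at most $K$ non-zero entries in each row and column has $\|D-Z\|_2\le\epsilon$;*

*(b) every real $X$ with at most $n^2/K$ non-zero entries that keeps the zeros or keeps the signs of $D$ has $\|D-X\|_2\ge1-\epsilon$.*

Part (b) covers every sampling scheme, including those with dependent choices and arbitrary rescaling of the retained entries. The other two theorems prescribe $c$ and compare the errors.

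**Theorem 2.** *Let $c,\epsilon>0$.*

*(a) A matrix within $\epsilon$ of a ternary matrix is within $\epsilon+\epsilon^2/c$ of a faithful ternary matrix.*

*(b) There is a square matrix $D$ with $\max|d_{ij}|<c$ that is within $\epsilon$ of a ternary matrix, while every ternary matrix that keeps its zeros or keeps its signs has error at least $\epsilon^2/(200c)$.*

**Theorem 3.** *Let $c>0$. If $D\in\mathbb R^{n\times n}$ has $\max|d_{ij}|\le c$ and is within $\epsilon$ of a ternary matrix, then it is within $(1+4n^{1/6})\epsilon$ of a faithful ternary matrix. For every large $n$ there are such $D$ and $\epsilon>0$ for which every ternary matrix that keeps the zeros or keeps the signs has error at least $n^{1/9}\epsilon/10$.*

The proofs are given below, together with the motivation for the main construction.

### 2.2 Motivation and Analysis

We use three published results.

- **Rank-one rounding** (Kyng, Luh and Song [15], building on [17]). Let $\zeta_i$ be independent real random variables with finite supports, and let $u_i$ be vectors. Some outcome satisfies
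$$\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)u_iu_i^T\Big\|_2\le4\Big\|\sum_i\operatorname{Var}(\zeta_i)(u_iu_i^T)^2\Big\|_2^{1/2}.$$
- **Expanders** (Friedman [12]). For even $B\ge4$ and all large $h$, some simple $B$-regular graph on $h$ vertices has an adjacency matrix $E$ with $\|E/B-J/h\|_2\le3/\sqrt B$.
- **Function fields** (Garcia and Stichtenoth [13]). For a prime power $B$ and every $i\ge1$, there is a function field with constant field $\mathbb F_{B^2}$, genus at most $B^i$, and at least $(B-1)B^i$ rational places.

The first of these supplies our upper bounds.

**Lemma 1.** *Let $A\in\mathbb R^{n\times n}$ have $|a_{ij}|\le c$, and let all row and column sums of $|a_{ij}|(c-|a_{ij}|)$ be at most $v$. Then some ternary $Z$, faithful to $A$, has $\|A-Z\|_2\le8\sqrt v$.*

*Proof:* Apply (1) to $A$, and put $\zeta_{ij}=|\tilde a_{ij}|$ and $u_{ij}=e_i+\operatorname{sgn}(a_{ij})e_{n+j}$ for $a_{ij}\neq0$. Then $\tilde A-A$ is an off-diagonal block of $\sum(\zeta_{ij}-\mathbb E\zeta_{ij})u_{ij}u_{ij}^T$. We have $\operatorname{Var}(\zeta_{ij})=|a_{ij}|(c-|a_{ij}|)$ and $(u_{ij}u_{ij}^T)^2\preceq4(e_ie_i^T+e_{n+j}e_{n+j}^T)$. Rank-one rounding gives the bound $4\sqrt{4v}$. □

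The lower bounds come from the usual duality between the two norms. We need a matrix $P$ that correlates with the input but is small on its support.

**Lemma 2.** *Let $D_0,P\in\mathbb R^{n_0\times n_0}$, where $P\ne0$ and $|p_{ij}|\le\eta$ at every non-zero entry of $D_0$. For all $n\ge2n_0$ and $\xi>0$ there is $D\in\mathbb R^{n\times n}$ with $\|D-D_0\oplus D_0\oplus0\|_2\le\xi$ and the following property. Every $X$ that keeps the zeros or keeps the signs of $D$ has an $n_0\times n_0$ submatrix $X'$ with*

$$\|D-X\|_2+\xi\ \ge\ \|D_0-X'\|_2\ \ge\ \frac{\langle P,D_0\rangle-\eta|X'|_1}{\|P\|_*}.\tag{2}$$

*Proof:* Form $D_1$ from $D_0$ by replacing each zero entry with $-\xi/n_0$ if $p_{ij}\ge0$, and with $\xi/n_0$ otherwise. Put $D=D_0\oplus D_1\oplus0$. Let $X'$ be the first diagonal block of $X$ if $X$ keeps the zeros, and the second otherwise. The first inequality follows. In both cases $p_{ij}x'_{ij}\le0$ wherever $D_0$ vanishes, so $\langle P,X'\rangle\le\eta|X'|_1$. Now use $\langle P,D_0-X'\rangle\le\|P\|_*\|D_0-X'\|_2$. □

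Next we need orthogonal matrices whose products can be either sparse or dense. The following construction is a standard one from the theory of Kerdock codes; see [9].

**Lemma 3.** *Let $Y$ be a $k$-dimensional space over $\mathbb F_2$. To each bilinear form $\beta$ on $Y$ one can assign an orthogonal matrix $W_\beta$ of order $4^k$ as follows. If $\beta+\beta'$ has rank $\nu$, then each row and column of $W_\beta^TW_{\beta'}$ has $4^\nu$ non-zero entries, all equal to $\pm2^{-\nu}$.*

*Proof:* Let the columns of $W_\beta$ be the functions $2^{-k}(-1)^{\beta}\chi$ on $Y\times Y$, where $\chi$ runs over the characters. The entries of $W_\beta^TW_{\beta'}$ are Fourier coefficients of $(-1)^{\beta+\beta'}$. In suitable bases of the two copies of $Y$, the form is $\sum_{i\le\nu}y_iy_i'$, and the coefficients factor over $i$. Each of the first $\nu$ factors is $\pm1/2$. Each remaining factor is 1 if the character is trivial on that pair of coordinates, and 0 otherwise. □

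Given orthogonal matrices $U_x,V_y$ of order $r$ and a matrix $Q=(Q_{xy})$, write $[Q]$ for the block matrix $(Q_{xy}U_x^TV_y)$. It is $Q\otimes I_r$ multiplied on each side by a block diagonal orthogonal matrix. Hence

$$\|[Q]\|_2=\|Q\|_2,\qquad\|[Q]\|_*=r\|Q\|_*,\qquad\langle[Q],[Q']\rangle=r\langle Q,Q'\rangle.\tag{3}$$

Thus $[Q]$ and $[Q']$ are close whenever $Q$ and $Q'$ are, however different their entries may look. The next lemma exploits this. It uses the small dimension of products of Riemann–Roch spaces, an idea due to Chudnovsky and Chudnovsky [10].

From now on, $B\ge256$ is a number of the form $2^{2^i}$, and $\gamma=\sqrt B$.

**Lemma 4.** *There is a power of two $\tau=\tau(B)$ such that the following holds for all large $j$ and every positive multiple $k\le Bj$ of $\tau$. Put $h=4^j$ and $r=4^k$. There are orthogonal matrices $U_x,V_y$ of order $r$, for $x,y\in\{1,\dots,h\}$, and $h\times h$ matrices $E,Q$ such that:*

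*(i) $E$ is a 0/1 matrix with row and column sums $B$, $Q$ is doubly stochastic, and $\|E/B-Q\|_2\le4/\gamma$;*

*(ii) if $E_{xy}=1$, all entries of $U_x^TV_y$ are $\pm r^{-1/2}$;*

*(iii) $[Q]$ has entries of modulus at most $h^{-1/2}$, and absolute row and column sums at most $2^\tau$.*

*Proof:* Write $q=B^2=2^e$, and put $t=8B^2$, $\tau=et$ and $\kappa=k/\tau$. Choose $g=B^i$ with $i\ge1$ and $\kappa\le g\le B\kappa$. Take a function field over $\mathbb F_q$ of genus at most $g$ with at least $(B-1)g$ rational places, and call one of them $\infty$.

Let $\mathcal L(d)$ be the space of functions with no pole except one of order at most $d$ at $\infty$. By Riemann's theorem, $\mathcal L(2g)$ contains a subspace $\mathcal C$ of dimension $\kappa$. Products of two elements of $\mathcal C$ lie in $\mathcal M=\mathcal L(4g)$, whose dimension is at most $4g+1\le5B\kappa$. The dual space therefore satisfies
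$$|\mathcal M^*|\le2^{5Bk/t}\le\sqrt h.$$

The space $Y=\mathcal C^t$ has dimension $k$ over $\mathbb F_2$. For $u\in\mathcal M^*$ define a bilinear form on $Y$ by
$$\beta_u(f,f')=\operatorname{Tr}u(f_1f_1'+\dots+f_tf_t'),$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. It is additive in $u$. Label each $x\in\{1,\dots,h\}$ by some $u_x\in\mathcal M^*$, using all labels equally often. Let $U_x$ be the matrix of Lemma 3 for $\beta_{u_x}$.

Consider the walk that moves from $x$ to a uniformly random point with label $u_x+\alpha\,\mathrm{ev}_p$. Here $\alpha\in\mathbb F_q$ and the rational place $p\ne\infty$ are uniform, and $\mathrm{ev}_p(f)=f(p)$. Its transition matrix $Q^0$ is symmetric, with entries at most $h^{-1/2}$.

The characters of $\mathcal M^*$ are $u\mapsto(-1)^{\operatorname{Tr}u(f)}$ for $f\in\mathcal M$. The corresponding eigenvalue of $Q^0$ is the probability that $f(p)=0$, and the remaining eigenvalues vanish. A non-zero $f$ has at most $4g$ zeros, so
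$$\|Q^0-J/h\|_2\le4/(B-2)\le1/\gamma.$$
For $u=\alpha\,\mathrm{ev}_p$, the form $\beta_u$ depends only on the values of the $t$ components at $p$, and so has rank at most $\tau$. By Lemma 3, $U_x^TU_y$ has absolute row and column sums at most $2^\tau$ whenever $Q^0_{xy}\ne0$.

Call $u$ *regular* if the form $u(ff')$ on $\mathcal C$ is non-degenerate. In that case $\beta_u$ has rank $k$. For a non-zero $f\in\mathcal C$, the space $f\mathcal C$ has dimension $\kappa$, so a random $u$ vanishes on it with probability $q^{-\kappa}$. Summing over the one-dimensional subspaces of $\mathcal C$ shows that at most a fraction $1/(q-1)$ of all $u$ are irregular.

Let $E$ be the adjacency matrix of a $B$-regular expander on $h$ vertices, as quoted above. Form a bipartite graph by joining $y$ to $z$ if $u_x+u_z$ is regular for all $x$ with $E_{xy}=1$. Each vertex on either side has at most $Bh/(q-1)\le h/2$ non-neighbours. By Hall's theorem there is a perfect matching $y\mapsto\sigma(y)$.

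Put $V_y=U_{\sigma(y)}$ and $Q_{xy}=Q^0_{x,\sigma(y)}$. Then (ii) and (iii) hold. Part (i) holds because $E/B$ is within $3/\gamma$ of $J/h$, and $Q$ is within $1/\gamma$ of it. □

The last lemma relates a sparse matrix with pattern $E$ to a dense one. The non-zero entries of each have a single modulus. Let $\mathcal I$ be the set of the $B^3h$ triples $(\lambda,s,x)$, where $\lambda$ is a non-vertical line in the plane $\mathbb F_B^2$, $1\le s\le B$ and $1\le x\le h$.

**Lemma 5.** *Let $h=4^j\ge B^2$, and let $E$ be an $h\times h$ 0/1 matrix with row and column sums $B$. There are an orthogonal matrix $S$ and an orthogonal projection $\Pi$ of rank $B^2h$, both indexed by $\mathcal I$, with the following property. Put $G=S(B\Pi-I)/(B-1)$. At position $((\lambda,s,x),(\lambda',s',x'))$,*

- *$S$ has modulus $1/B$ if $\lambda=\lambda'$ and $E_{xx'}=1$, and is zero otherwise;*
- *$G$ has modulus $1/((B-1)B\sqrt h)$ if $\lambda,\lambda'$ have different slopes, and is zero otherwise.*

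*Proof:* Apply Lemma 3 to $B$ of the forms $\operatorname{Tr}(ayy')$ on $\mathbb F_{2^j}$. This gives orthogonal matrices $M_a$ of order $h$, which we index by $a\in\mathbb F_B$, such that $M_a^TM_{a'}$ has all entries $\pm h^{-1/2}$ for $a\ne a'$.

Let $w_\alpha$, $\alpha\in\mathbb F_B$, be an orthonormal basis of $\mathbb R^B$ with entries $\pm1/\gamma$. Write $E=\sum_{\alpha\in\mathbb F_B} R_\alpha$ as a sum of permutation matrices. View lines as affine functions, and let $a,a'$ be the slopes of $\lambda,\lambda'$. Let $S$ be block diagonal with respect to the lines, and define the blocks

$$S_{\lambda\lambda}=\sum_\alpha w_\alpha w_\alpha^T\otimes R_\alpha,\qquad \Pi_{\lambda\lambda'}=\frac1B\sum_{\alpha:\ \lambda(\alpha)=\lambda'(\alpha)}w_\alpha w_\alpha^T\otimes M_a^TM_{a'}.$$

The matrix $S$ is orthogonal and has the stated entries. The matrix $\Pi$ is symmetric, and $\Pi^2=\Pi$ because $B$ of the lines pass through each point. Its diagonal blocks are $I/B$, so its rank is $B^2h$.

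For equal slopes, the block of $B\Pi-I$ is zero. For different slopes, the lines meet over exactly one $\alpha$, and the block of $G$ is $(B-1)^{-1}w_\alpha w_\alpha^T\otimes R_\alpha M_a^TM_{a'}$. □

Before proving Theorem 1 we explain its motivation. We start from a dense matrix $BF_0$ that is hard to sparsify faithfully, as witnessed by a matrix $P_0$. It is almost cancelled by sparser matrices $F_1,\dots,F_B$ that occupy other positions. We then delete some entries of each $F_l$ and double the rest, which amounts to adding a matrix $T_l$.

After the cancellation, essentially only the $T_l$ remain. Lemma 4 lets us approximate them very sparsely if any position may be used. On the surviving entries of $F_l$, however, a correction $P_l$ cancels $P_0$ exactly. A faithful approximation can therefore correlate with the corrected witness only through the dense part, where each entry contributes very little.

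**Proof of Theorem 1:** Choose $B$ with $\gamma\ge3+8/\epsilon$, and put

$$C=B^{2B-1},\qquad h=4^j,\qquad r=Ch^{B-1},\qquad n_0=(B^3h)^BC.$$

Then $r=4^k$ with $k=(B-1)j+\log_4C$. Since $B-1$ is odd, $\tau$ divides $k$ for all $j$ in one residue class modulo $\tau$. Take $j$ large in this class, so that also $k\le Bj$. Apply Lemma 4, and then Lemma 5 with the same $E$.

*Step 1: the cancellation.* Our matrices are indexed by $\mathcal I^B\times\{1,\dots,C\}$. Put

$$F_0=G^{\otimes B}\otimes J_C/C,\qquad P_0=(S+(B-1)G)^{\otimes B}\otimes J_C.$$

For $1\le l\le B$, let $F_l$ be $F_0$ with its $l$-th factor $G$ replaced by $S$.

The symmetric matrix $S^TG$ has eigenvalues 1 and $\vartheta=-1/(B-1)$. Multiply $BF_0-\sum_{l\ge1}F_l$ on the left by $(S^T)^{\otimes B}\otimes I$. The result is symmetric, and its non-zero eigenvalues are among the numbers $\nu(\vartheta^\nu-\vartheta^{\nu-1})$, $1\le\nu\le B$. Therefore

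$$\Big\|BF_0-\sum_{l=1}^BF_l\Big\|_2\le2.\tag{4}$$

Since $S+(B-1)G=BS\Pi$ and $\Pi S^TG=\Pi$, we have

$$\|P_0\|_*=\langle P_0,F_0\rangle=(B\operatorname{tr}\Pi)^BC=n_0.\tag{5}$$

The supports of $S$ and $G$ are disjoint. Hence so are the supports $\Omega_0,\dots,\Omega_B$ of $F_0,\dots,F_B$. On $\Omega_0$, the entries of $P_0$ have modulus
$$\eta=B^{-B}h^{-B/2}=B^{(3B-1)/2}/\sqrt{n_0}.$$
On $\Omega_l$ with $l\ge1$, we have $P_0=C(B-1)^{B-1}F_l$, and these entries have modulus
$$\rho=B^{-B}h^{-(B-1)/2}=1/(\gamma\sqrt r).$$

*Step 2: the deletion.* Fix $l\ge1$. Split an index as $(\omega,x_l,z)$, where $\omega=(\lambda_i,s_i)_{i\le B}$, and $z$ consists of the $x_i$ with $i\ne l$ together with the last coordinate. There are exactly $r$ values of $z$. Write $[\,\cdot\,]_l$ for the block matrix in (3), formed in the variables $(x_l,z)$. Primes will mark column indices.

Let $\chi_1,\dots,\chi_B\in\{\pm1\}^B$ be pairwise orthogonal. Define three matrices entrywise:

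$$\Sigma_l=\chi_l(s_1)\chi_l(s_1')\,(U_{x_l}^TV_{x_l'})_{zz'},\qquad T_l=\sqrt r\,|F_l|\,\Sigma_l,\qquad P_l=\gamma^{-1}\mathbf 1_{\lambda_l=\lambda_l'}\,\Sigma_l.$$

Our input matrix and its witness are

$$D_0=\frac1\gamma\Big(BF_0-\sum_{l=1}^B(F_l+T_l)\Big),\qquad P=P_0-\sum_{l=1}^BP_l.$$

*Step 3: a sparse approximation.* Consider the 0/1 matrix in $(\omega,\omega')$ that indicates that $\lambda_l=\lambda_l'$ and that $\lambda_i,\lambda_i'$ have different slopes for all $i\ne l$. Its row and column sums equal $B^B((B-1)B)^{B-1}=C(B-1)^{B-1}$. Let $O_l$ be its doubly stochastic multiple. By Step 1, entrywise,
$$|F_l|=\rho\,O_l(\omega,\omega')E_{x_lx_l'}.$$
Put $N_l(\omega,\omega')=\chi_l(s_1)\chi_l(s_1')O_l(\omega,\omega')$. Since $\rho\sqrt r=1/\gamma$, we obtain
$$\gamma^{-1}T_l=N_l\otimes[E/B]_l.$$

Now $\|N_l\|_2\le1$. Moreover, $O_l$ does not depend on $s_1,s_1'$, so $N_l$ has $\chi_l\chi_l^T$ as a tensor factor. For different $l$, the matrices $N_l$ thus have orthogonal row spaces and orthogonal column spaces. It follows from (3) that
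$$\Big\|\sum_lN_l\otimes[\Psi]_l\Big\|_2\le\|\Psi\|_2\quad\text{for every }h\times h\text{ matrix }\Psi.$$
Put $A=-\sum_lN_l\otimes[Q]_l$. By (4) and Lemma 4(i),

$$\|A\|_2\le1,\qquad\|D_0\|_2\le1+2/\gamma,\qquad\|D_0-A\|_2\le6/\gamma.$$

By Lemma 4(iii), $A$ has absolute row and column sums at most $B2^\tau$, and entries of modulus at most $Bh^{-1/2}$. Let $c_0=1/(64B^22^\tau)$. For large $h$, the entries of both $A$ and $D_0$ are smaller than $c_0/2$ in modulus.

Lemma 1, applied to $A$, gives a matrix $Z_0$ with entries in $\{0,\pm c_0\}$ and $\|A-Z_0\|_2\le1/\gamma$. Hence $\|D_0-Z_0\|_2\le7/\gamma$. As $\|Z_0\|_2\le2$, each row and column of $Z_0$ has at most $4/c_0^2$ non-zero entries.

*Step 4: the witness.* The entries of $\gamma P_l$ are the inner products of the unit vectors
$$\chi_l(s_1)\,e_{\lambda_l}\otimes U_{x_l}e_z\qquad\text{and}\qquad\chi_l(s_1')\,e_{\lambda_l'}\otimes V_{x_l'}e_{z'}.$$
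So $\gamma P_l$ is a product of two matrices of Frobenius norm $\sqrt{n_0}$, and $\|P_l\|_*\le n_0/\gamma$. Together with (5), this gives $\|P\|_*\le(1+\gamma)n_0$.

The matrix $P_l$ vanishes on $\Omega_i$ for every $i\ne l$, including $i=0$, since there $\lambda_l$ and $\lambda_l'$ have different slopes. On $\Omega_l$, Lemma 4(ii) gives $|\Sigma_l|=r^{-1/2}$, and so

$$F_l+T_l=|F_l|\,(\operatorname{sgn}F_l+\operatorname{sgn}\Sigma_l),\qquad P=\rho\,(\operatorname{sgn}F_l-\operatorname{sgn}\Sigma_l).$$

Thus $P$ vanishes at every non-zero entry of $D_0$ outside $\Omega_0$. On $\Omega_0$ we have $P=P_0$ and $D_0=\gamma F_0$. Consequently $|p_{ij}|\le\eta$ on the support of $D_0$, and $\langle P,D_0\rangle=\gamma n_0$. In particular, $\|D_0\|_2\ge\gamma/(1+\gamma)$.

*Step 5: conclusion.* Let $n\ge2n_0$, and take $D$ from Lemma 2 with $\xi=\min(1/\gamma,c_0/4)$. Suppose that $X$ keeps the zeros or keeps the signs of $D$ and has at most $B^{-3B}n_0^2$ non-zero entries. Let $X'$ be the submatrix in (2).

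If $\|D_0-X'\|_2\le1$, then $\|X'\|_2\le3$ and $\|X'\|_F\le3\sqrt{n_0}$. Cauchy's inequality gives

$$\eta|X'|_1\le\eta\cdot B^{-3B/2}n_0\cdot3\sqrt{n_0}=3n_0/\gamma\le n_0,$$

and (2) gives $\|D_0-X'\|_2\ge(\gamma-1)/(\gamma+1)$. So in every case $\|D-X\|_2\ge1-3/\gamma$.

On the other hand, $Z=Z_0\oplus Z_0\oplus0$ is within $8/\gamma$ of $D$, and $\|D\|_2$ is within $3/\gamma$ of 1. Divide $D$, $Z$ and $c_0$ by $\|D\|_2$. The error of $Z$ becomes at most $8/(\gamma-3)\le\epsilon$, and the lower bound becomes at least $(\gamma-3)/(\gamma+3)\ge1-\epsilon$.

Finally, consecutive admissible values of $n_0$ have ratio $4^{\tau B}$. For every large $n$ we can therefore choose $n_0$ with $2n_0\le n\le2\cdot4^{\tau B}n_0$. All the constants depend only on $\epsilon$, and the theorem follows. □

In the remaining two proofs we scale so that $c=1$.

**Proof of Theorem 2:** (a) Let $Z$ be ternary with $\|D-Z\|_2\le\epsilon$. At an entry where $Z$ breaks a rule, $|d_{ij}-z_{ij}|\ge1$. Each row and column of $D-Z$ has length at most $\epsilon$, so it contains at most $\epsilon^2$ such entries. Setting them to zero in $Z$ changes $Z$ by at most $\epsilon^2$ in norm.

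(b) Let $\theta=\epsilon^2/81$, and choose $\mu,\eta>0$ with $\theta\mu\le\epsilon/18$ and $\mu+9\eta\theta\le1/20$. Index rows and columns by $\{\pm1\}^k$, and let $n_0=2^k$. Put

$$A_{xy}=\frac1{n_0}\prod_{i=1}^k\Big(1+\frac{x_iy_i}2\Big),\qquad P_{xy}=\frac{x^Ty}k.$$

Then $A$ is doubly stochastic and $\|P\|_*=\operatorname{tr}P=n_0$. Also $\langle P,A\rangle=n_0/2$.

Expand the product defining $A$, and keep the terms with at most $t$ factors $x_iy_i/2$. The Walsh functions of degree $d$ are eigenvectors of $A$ with eigenvalue $2^{-d}$, so this changes $A$ by at most $2^{-t-1}$ in norm. The resulting entries have modulus at most $(k+1)^t/n_0$.

Next delete all entries with $|P_{xy}|>\eta$, and call the result $A'$. By Hoeffding's inequality, the deleted entries form at most a fraction $2e^{-\eta^2k/2}$ of each row and column. Hence

$$\|A-A'\|_2\le2^{-t-1}+2(k+1)^te^{-\eta^2k/2}\le\mu,$$

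if we choose first $t$ and then $k$ large. For large $k$, the entries of $\theta A$ and of $D_0=\theta A'$ are also below $1/2$ in modulus. Lemma 1, applied to $\theta A$, gives a ternary matrix within $8\sqrt\theta+\theta\mu<\epsilon$ of $D_0$.

Now apply Lemma 2, and suppose that the submatrix $X'$ is ternary with $\|D_0-X'\|_2\le\theta$. Then $\|X'\|_2\le3\theta$, and so $|X'|_1=\|X'\|_F^2\le9\theta^2n_0$. Inequality (2) gives
$$\|D_0-X'\|_2\ge\theta(1/2-\mu-9\eta\theta)\ge\epsilon^2/180.$$
This bound holds trivially if $\|D_0-X'\|_2>\theta$. Taking $\xi$ small finishes the proof. □

**Proof of Theorem 3:** Let $Z$ be ternary with $\|D-Z\|_2\le\epsilon$. Since $|d_{ij}|(1-|d_{ij}|)\le|d_{ij}-z_{ij}|$, Lemma 1 applies to $D$ with $v=\epsilon\sqrt n$. It gives a faithful ternary matrix with error at most $8\epsilon^{1/2}n^{1/4}$. Use this bound if $\epsilon\ge4n^{1/6}$, and Theorem 2(a) otherwise.

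For the lower bound, let $q$ be the largest power of two with $4q^9\le n$. Put $k=q^2+q+1$ and $h=q^3+k$. Let $E$ be the $h\times h$ incidence matrix of the points $x$ and planes $y$ of the projective 3-space over $\mathbb F_q$. Its row and column sums are $k$, and $EE^T=q^2I+(q+1)J$. Thus $\|E-(k/h)J\|_2=q$.

In the six-dimensional space $\Lambda^2\mathbb F_q^4$, consider the three-dimensional subspaces $L_x=x\wedge\mathbb F_q^4$ and $L_y=\Lambda^2y$. Their intersection has $q^2$ elements if $x$ lies on $y$, and is zero otherwise.

Each such subspace $L$ gives an orthonormal basis of the real functions on $\Lambda^2\mathbb F_q^4$: translate the normalized $\pm1$ characters of $L$ to each coset of $L$. Let $U_x,V_y$ be the resulting orthogonal matrices of order $q^6$. An entry of $U_x^TV_y$ is zero or is $\pm q^{-3}$ times a character sum over $L_x\cap L_y$. It therefore lies in $\{0,\pm q^{-1}\}$ if $E_{xy}=1$, and has modulus at most $q^{-3}$ otherwise.

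With $n_0=hq^6\le n/2$, put

$$Z_0=q[E],\qquad D_0=kq^{-2}[J-E],\qquad P=[J].$$

Then $Z_0$ is ternary, and $Z_0-D_0=hq^{-2}[E-(k/h)J]$. By (3),

$$\|Z_0-D_0\|_2=h/q<2q^2,\qquad\|P\|_*=n_0,\qquad\langle P,D_0\rangle=kq\,n_0.$$

Lemma 2 applies with $\eta=q^{-3}$. Let $X'$ be ternary, and put $\delta=\|D_0-X'\|_2$. The entries of $D_0$ have modulus below $1/4$, so $|X'|_1\le2\|D_0-X'\|_F^2\le2n_0\delta^2$. Inequality (2) gives $\delta\ge kq-2\delta^2q^{-3}$, which forces $\delta>q^3/2$. Take $\epsilon=2q^2$ and $\xi$ small. Since $n^{1/9}<2.4q$, the claim follows. □

## 3 Discussion

In this paper, we determine the worst-case cost of keeping zeros and signs in $L_2$ approximation. At a fixed relative accuracy, $N$ unrestricted entries can do the work of order $N^2$ faithful ones. At a fixed quantization step $c$, an error $\epsilon\ge c$ can grow to order $\epsilon^2/c$. Both orders are matched by simple repairs of the unrestricted approximation.

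The witnesses behind these bounds correlate strongly with a matrix although they nearly vanish on its support. This is reminiscent of the failure of spectral synthesis for operators studied by Arveson [5], though none of that theory is used here. In each example, the good approximation is itself a possible output of the method (1), applied to a nearby matrix with a different pattern. The whole loss comes from sampling the given matrix instead of that nearby one.

The results concern the best attainable approximations, and they do not give an algorithm that finds the nearby matrix for a general input. The constant $K$ in Theorem 1 is very large, and its best dependence on $\epsilon$ remains open. The exponent in Theorem 3 is also not determined: we show only that it lies between $1/9$ and $1/6$.
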